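# Truncating the Jeffreys prior improves prediction for Wishart models with Loewner constraints

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Let $X$ be a $p\times p$ Wishart matrix with $n\ge p\ge2$ degrees of freedom. Suppose that the covariance matrix satisfies either $\Sigma\succeq\Sigma_0$ or $\Sigma\preceq\Sigma_0$, for a known positive definite $\Sigma_0$. We consider the prediction of finitely many future $N_p(0,\Sigma)$ vectors under Kullback–Leibler loss. We prove that the Bayes predictive density for the truncated Jeffreys prior has strictly smaller risk than the best $GL(p)$-equivariant density at every $\Sigma$ satisfying the constraint. More strongly, the posterior probability of the constraint under the untruncated prior increases stochastically with the sample size. The proof uses an explicit flow that preserves the Loewner order.

For point estimation under Stein's loss, we show that the truncated prior improves on the unbiased estimator under these constraints, and also under $a\Sigma_0\preceq\Sigma\preceq b\Sigma_0$. Under the entropy loss that governs plug-in prediction, the corresponding scalar dominance theorem fails for a lower bound whenever $p\ge2$ and $n>p+1$.

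*AMS 2020 subject classifications:* 62C10, 62C15, 62F30, 62H12, 60E15

*Keywords and phrases:* Bayes estimator; Covariance matrix; Dominance; Kullback–Leibler loss; Loewner order; Predictive density; Restricted parameter space; Stein's loss; Wishart.

## 1 Introduction

When a parameter is known to lie in a set $C$, the simplest Bayesian response is to restrict a default prior to $C$. A basic question is whether this lowers the frequentist risk throughout $C$.

For a normal mean with known covariance, the answer is yes for every convex $C$. This is due to Hartigan (2004), following Katz (1961) for a half-line, and was carried over to predictive densities by Fourdrinier et al. (2011). For a scalar scale parameter, Kubokawa et al. (2013) treated one-sided bounds. L'Moudden et al. (2017) treated all intervals in Gamma models, using the star ordering of Gamma distributions (van Zwet, 1964). In their Remark 3.1, they place their result within the general question above.

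This paper takes up the question for a covariance matrix. The natural bounds are then in the Loewner order: $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\prec B$ that it is positive definite. The constraint $\Sigma\succeq\Sigma_0$ describes an arbitrary Gaussian signal observed with noise of known covariance $\Sigma_0$. The constraint $\Sigma\preceq\Sigma_0$ bounds the variance of every linear combination of the coordinates.

Let $\mathcal P$ be the cone of positive definite $p\times p$ matrices, and write $\Lambda=\Sigma^{-1}$. For $\alpha>(p-1)/2$, let $\mathrm{Ga}_p(\alpha,\Sigma)$ be the law on $\mathcal P$ with density

$$f(x)=\frac{|\Lambda|^{\alpha}}{\Gamma_p(\alpha)}\,|x|^{\mu}e^{-\operatorname{tr}\Lambda x},\qquad \mu=\alpha-\frac{p+1}{2}.$$

Half of a Wishart matrix with $n$ degrees of freedom has this law with $\alpha=n/2$. Our model consists of independent

$$X\sim \mathrm{Ga}_p(\alpha,\Sigma),\qquad Y_1,\dots,Y_k\sim N_p(0,\Sigma). \tag{1}$$

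A predictive density $\hat q(\cdot\,;X)$ estimates the density $q(\cdot\mid\Sigma)$ of $Y=(Y_1,\dots,Y_k)$, with risk

$$R_{KL}(\Sigma,\hat q)=E_\Sigma\log\frac{q(Y\mid\Sigma)}{\hat q(Y;X)} .$$

The parameter space is

$$C=\{\Sigma\in\mathcal P: a\Sigma_0\preceq\Sigma\preceq b\Sigma_0\},\qquad 0\le a<b\le\infty,\quad (a,b)\neq(0,\infty). \tag{2}$$

It is *one-sided* if $a=0$ or $b=\infty$. The Jeffreys prior is $\pi_0(d\Sigma)=|\Sigma|^{-(p+1)/2}d\Sigma$, and $\pi_C$ denotes its restriction to $C$. For $p\ge2$, the findings are as follows.

- **(A)** For one-sided $C$, $\alpha\ge p/2$ and every $k$, the Bayes predictive density for $\pi_C$ has strictly smaller risk than the one for $\pi_0$, everywhere on $C$ (Theorem 3.1). For a lower bound, $\alpha>(p-1)/2$ suffices. Unlike in dimension one, the gain is positive even when $\Sigma$ equals the bound.

- **(B)** Under the same assumptions, the $\pi_0$-posterior probability of $C$ increases stochastically with each additional observation, for every $\Sigma\in C$ (Theorem 3.1).

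- **(C)** Under Stein's loss, for every $C$ in (2) and every $\alpha>(p-1)/2$, the Bayes estimator for $\pi_C$ has strictly smaller risk than $X/\alpha$ on $C$ (Theorem 4.1).

- **(D)** Under entropy loss, for a lower bound and $\alpha>(p+1)/2$, truncation strictly increases the risk when $\Sigma$ equals the bound (Theorem 4.2). Thus (A) and (C) do not follow from invariance and convexity of the loss alone.

Earlier work on restricted covariance matrices includes the minimax results of Marchand and Strawderman (2012) and Tsukuma and Kubokawa (2015), and the improved variance component estimators of Srivastava and Kubokawa (1999). Komaki (2009) studied unrestricted Wishart prediction for $p=2$. To our knowledge, dominance by truncation of the Jeffreys prior under Loewner constraints has not been proved before for any $p\ge2$.

The reduction in Section 2 is that of L'Moudden et al. (2017). Their next step is a quantile transformation, which has no evident matrix counterpart, and we replace it by a flow and a covariance inequality. The use of flows to build transport maps with prescribed properties is familiar from Kim and Milman (2012). The form of our vector field was suggested by the matrix Dufresne identity of Rider and Valkó (2016). No result of these last two papers is needed.

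## 2 Bayes predictive densities

The problem is equivariant under congruence, so we take $\Sigma_0=I$. In the one-sided cases we also take the bound to be $I$.

Under $\pi_0$, the posterior law of $\Lambda$ is $\mathrm{Ga}_p(\alpha,x^{-1})$. The posterior probability of $C$ is therefore

$$u_\alpha(x)=\frac{|x|^\alpha}{\Gamma_p(\alpha)}\mathcal M(x),\qquad \mathcal M(x)=\int_{\Omega^{-1}\in C}|\Omega|^\mu e^{-\operatorname{tr}\Omega x}\,d\Omega . \tag{3}$$

With $W\sim\mathrm{Ga}_p(\alpha,I)$, this becomes

$$u_\alpha(x)=\begin{cases}P(W\preceq x)&\text{if } C=\{\Sigma\succeq I\},\\ P(W\succeq x)&\text{if } C=\{\Sigma\preceq I\}.\end{cases} \tag{4}$$

Put $\ell(x)=\operatorname{tr}x-\log|x|$. This function is at least $p$, has compact sublevel sets in $\mathcal P$, and has all moments under (1). Restricting the integral in (3) to a small ball gives

$$0\le-\log u_\alpha(x)\le c\,\ell(x). \tag{5}$$

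Here and below, $c$ denotes a positive constant that does not depend on $x$.

Let $\hat q_0$ and $\hat q_C$ be the Bayes predictive densities for $\pi_0$ and $\pi_C$. The first is the best $GL(p)$-equivariant density. Write $x^+=x+\frac12\sum_i y_iy_i^T$.

**Lemma 2.1.** *We have*

$$\hat q_0(y;x)=\frac{\Gamma_p(\alpha+k/2)}{(2\pi)^{kp/2}\,\Gamma_p(\alpha)}\frac{|x|^\alpha}{|x^+|^{\alpha+k/2}},\qquad \hat q_C(y;x)=\hat q_0(y;x)\frac{u_{\alpha+k/2}(x^+)}{u_\alpha(x)} .$$

*Both risks are finite. With $X_\gamma\sim\mathrm{Ga}_p(\gamma,\Sigma)$,*

$$R_{KL}(\Sigma,\hat q_0)-R_{KL}(\Sigma,\hat q_C)=E\log u_{\alpha+k/2}(X_{\alpha+k/2})-E\log u_\alpha(X_\alpha). \tag{6}$$

**Proof.** The Bayes predictive density is the posterior mean of $q(y\mid\Sigma)$ (Aitchison, 1975). Both formulas follow by integration from

$$q(y\mid\Sigma)\,e^{-\operatorname{tr}\Lambda x}=(2\pi)^{-kp/2}|\Lambda|^{k/2}e^{-\operatorname{tr}\Lambda x^+}.$$

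Since $X^+\sim\mathrm{Ga}_p(\alpha+k/2,\Sigma)$, they give (6). Finiteness follows from (5). □

## 3 Dominance results

By (6), it suffices to compare the shapes $\alpha$ and $\nu=\alpha+\frac12$.

A real function $g$ on $\mathcal P$ is called *increasing* if $x'\preceq x$ implies $g(x')\le g(x)$. It is *invariant* if $g(OxO^T)=g(x)$ for all orthogonal $O$. A matrix function $G$ is *equivariant* if $G(OxO^T)=OG(x)O^T$. Gradients and divergences refer to the trace inner product on symmetric matrices.

### 3.1 An order-preserving flow

For $s>0$, set

$$h_s(x)=|x+sI|^{-1/2},\qquad R_s=(x+sI)^{-1},\qquad B_s=xR_s=I-sR_s .$$

For $t>0$ and $\Lambda\in\mathcal P$, let $P_t^\Lambda$ be the matrix Kummer law with density

$$f_t^\Lambda(x)=Z_\Lambda(t)^{-1}|x|^{\mu+1/2}\,h_t(x)\,e^{-\operatorname{tr}\Lambda x}.$$

Its expectation and covariance are denoted by $E_t^\Lambda$ and $\operatorname{Cov}_t^\Lambda$.

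We have $h_t\uparrow|x|^{-1/2}$ as $t\downarrow0$, and $t^{p/2}h_t\uparrow1$ as $t\uparrow\infty$. Hence, in total variation,

$$\lim_{t\to0}P_t^\Lambda=\mathrm{Ga}_p(\alpha,\Lambda^{-1}),\qquad \lim_{t\to\infty}P_t^\Lambda=\mathrm{Ga}_p(\nu,\Lambda^{-1}). \tag{7}$$

Define

$$\omega(s)=\int_1^\infty e^{-s\xi}\xi^{-p/2}(\xi-1)^{\nu-1}d\xi,\qquad V_t(x)=\frac1{2t\omega(t)}\int_t^\infty B_s(x)\frac{h_s(x)}{h_t(x)}\,\omega(s)\,ds . \tag{8}$$

The vector field $V_t$ does not depend on $\Lambda$.

**Lemma 3.1.** *The equation $\dot x=V_t(x)$ defines equivariant diffeomorphisms $T_{t,t'}$ of $\mathcal P$, from time $t$ to time $t'$, for all $t,t'>0$. They have the following properties.*

**(a)** *If $t<t'$, $x'\preceq x$ and $x'\ne x$, then $T_{t,t'}x'\prec T_{t,t'}x$.*

**(b)** *Let $H=I-\Lambda$. For $t_0>0$ and bounded Borel $g$,*

$$\frac d{dt}E_t^\Lambda\, g(T_{t,t_0}X)=\operatorname{Cov}_t^\Lambda\big(g(T_{t,t_0}X),\operatorname{tr}HV_t(X)\big). \tag{9}$$

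*In particular, $T_{t,t'}$ carries $P_t^I$ to $P_{t'}^I$.*

**(c)** *Let $p\ge2$, $t<t'$ and $T=T_{t,t'}$. For every $x\in\mathcal P$,*

$$P_{t'}^I(X\preceq Tx)>P_t^I(X\preceq x),\qquad P_{t'}^I(X\succeq Tx)>P_t^I(X\succeq x).$$

**Proof.** The field is smooth and equivariant. Since $h_s\le h_t$ for $s\ge t$, we have $0\prec V_t(x)\preceq cI$ and $V_t(x)\preceq cx$, locally uniformly in $t$. Trajectories therefore stay in compact subsets of $\mathcal P$ over compact time intervals, in both directions. This gives the diffeomorphisms.

**(a)** The matrix $B_s(x)$ is positive definite and increasing in $x$. For $s>t$, the ratio

$$h_s/h_t=|I+(s-t)R_t|^{-1/2}$$

is strictly increasing in $x$. Thus $x'\preceq x$ and $x'\neq x$ imply $V_t(x')\prec V_t(x)$.

The Euler steps $x\mapsto x+\varepsilon V_\tau(x)$ consequently preserve the order, and so does the forward flow, which is a limit of their compositions. Finally, by injectivity of the flow,

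$$T_{t,t'}x-T_{t,t'}x'=x-x'+\int_t^{t'}\{V_\tau(T_{t,\tau}x)-V_\tau(T_{t,\tau}x')\}\,d\tau\succ0 .$$

**(b)** Let $w(x)=|x|^{\mu+1/2}e^{-\operatorname{tr}x}$. The derivative of $B_s$ in the direction $A$ is $sR_sAR_s$, so

$$\operatorname{div}B_s=\tfrac s2\{(\operatorname{tr}R_s)^2+\operatorname{tr}R_s^2\}.$$

Also $\nabla\log(wh_s)=(\mu+\frac12)x^{-1}-I-\frac12R_s$. It follows that

$$\begin{aligned}\operatorname{div}(wh_sB_s)&=wh_s\Big\{\tfrac s2(\operatorname{tr}R_s)^2+s\operatorname{tr}R_s^2+(s+\mu)\operatorname{tr}R_s-p\Big\}\\&=w\big\{2s\,\partial_s^2h_s-2(s+\mu)\,\partial_sh_s-p\,h_s\big\}.\end{aligned} \tag{10}$$

The function $\rho(\xi)=\xi^{-p/2}(\xi-1)^{\nu-1}$ satisfies $\{\xi(\xi-1)\rho\}'=\{(\mu+2)\xi+\frac p2-1\}\rho$. One integration by parts in the definition of $\omega$ then gives

$$(s\omega)''+\{(s+\mu)\omega\}'-\tfrac p2\,\omega=0 .$$

Multiply (10) by $\omega(s)$ and integrate by parts over $(t,\infty)$. The integral term vanishes by the last equation, and $\omega$ decays exponentially. Only the terms at $s=t$ remain, and we obtain

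$$\operatorname{div}(wh_tV_t)=w\{-\partial_th_t+c_1(t)h_t\}$$

for a continuous function $c_1$. Since $f_t^\Lambda=wh_te^{\operatorname{tr}Hx}/Z_\Lambda(t)$, this yields

$$\partial_tf_t^\Lambda+\operatorname{div}(f_t^\Lambda V_t)=f_t^\Lambda\{\operatorname{tr}HV_t-c_\Lambda(t)\},$$

where $c_\Lambda$ is continuous and free of $x$.

By Liouville's formula, the law of $T_{t,t_0}X$ under $P_t^\Lambda$ has density

$$f_{t_0}^\Lambda(y)\exp\int_{t_0}^t\{\operatorname{tr}HV_\tau(T_{t_0,\tau}y)-c_\Lambda(\tau)\}\,d\tau .$$

The integrand in the exponent is bounded, so we may differentiate under the expectation. Taking $g=1$ shows that $c_\Lambda(t)=E_t^\Lambda\operatorname{tr}HV_t$, and (9) follows.

**(c)** By (b), $P_{t'}^I(X\preceq Tx)=P_t^I(TX\preceq Tx)$. By (a), the set $\{x':Tx'\preceq Tx\}$ contains $\{x':x'\preceq x\}$. It also contains a neighbourhood of $x-vv^T$, for small $v\ne0$.

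Since $p\ge2$, the matrix $vv^T$ is singular. That neighbourhood therefore contains an open set of matrices that are not $\preceq x$. This proves the first inequality. The second follows in the same way from $x+vv^T$. □

### 3.2 A covariance inequality

The flow transports $P_t^I$ exactly. For other $\Lambda$, the next lemma gives the sign of the error in (9). We use three classical facts.

- A positive density on a product of intervals, whose logarithm has nonnegative mixed second derivatives, is associated. That is, coordinatewise increasing functions have nonnegative covariance (Karlin and Rinott, 1980).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- The expectation of an even log-concave function of a centred Gaussian vector decreases when the covariance matrix increases (Anderson, 1955).

**Lemma 3.2.** *Let $\Lambda\preceq I$ and $H=I-\Lambda$. Suppose that either*

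**(i)** *$g$ is bounded, Borel, invariant and increasing, or*

**(ii)** *$g(x)=\mathbb I\{x\succeq x_0\}$ for some $x_0\in\mathcal P$, and $\alpha\ge p/2$.*

*Then $\operatorname{Cov}_t^\Lambda(g,\operatorname{tr}HV_t)\ge0$ for all $t>0$. In case (ii), the inequality is strict if $\Lambda\neq I$.*

**Proof.** We omit the superscript $\Lambda$. The main step is to prove

$$\operatorname{Cov}_s(g,\operatorname{tr}AR_s)\le0\qquad\text{for } s>0 \text{ and } A\in\{I,H\}. \tag{11}$$

Given $X\sim P_s$, draw $z\sim N_p(0,\frac12R_s(X))$ and put $\Theta=\Lambda+zz^T$. The joint density of $(X,z)$ is proportional to

$$|x|^{\mu+1/2}\exp\{-\operatorname{tr}\Theta x-s\|z\|^2\}.$$

Thus $X\mid z\sim\mathrm{Ga}_p(\nu,\Theta^{-1})$, and $z$ has density proportional to $|\Theta|^{-\nu}e^{-s\|z\|^2}$. With $\tilde g(z)=E[g(X)\mid z]$,

$$\operatorname{Cov}_s(g,\operatorname{tr}AR_s)=2\operatorname{Cov}(\tilde g(z),z^TAz). \tag{12}$$

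Below, $W\sim\mathrm{Ga}_p(\nu,I)$.

*Proof of (11) in case (i).* By invariance, $\tilde g(z)=E\,g(W^{1/2}\Theta^{-1}W^{1/2})$. This is an invariant decreasing function of $\Theta$. It is therefore a coordinatewise decreasing function of the ordered eigenvalues $\theta_1,\dots,\theta_p$ of $\Theta$.

By rotation and continuity, we may assume that $\Lambda$ is diagonal with entries $\lambda_1<\dots<\lambda_p\le1$. The eigenvalues $\theta$ then range over the box $\prod_i(\lambda_i,\lambda_{i+1})$, with $\lambda_{p+1}=\infty$, and

$$z_j^2=\frac{\prod_i(\theta_i-\lambda_j)}{\prod_{l\ne j}(\lambda_l-\lambda_j)} .$$

By Cauchy's determinant, the Jacobian of $\theta\mapsto(z_j^2)$ is proportional to $\prod_{i<l}(\theta_l-\theta_i)$. This is the classical change of variables for a rank-one perturbation; see Forrester and Rains (2005). The density of $\theta$ is thus proportional to

$$\prod_{i<l}(\theta_l-\theta_i)\;\prod_i\Big\{\theta_i^{-\nu}e^{-s\theta_i}\prod_j|\theta_i-\lambda_j|^{-1/2}\Big\}.$$

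The mixed second derivatives of its logarithm are $(\theta_l-\theta_i)^{-2}$, so $\theta$ is associated.

Taking traces of $\Theta$ and $\Theta^2$ gives

$$r:=\|z\|^2=\sum_i(\theta_i-\lambda_i),\qquad z^THz=r+\frac{r^2}2-\frac12\sum_i(\theta_i^2-\lambda_i^2).$$

The first expression increases in each $\theta_i$. The second has derivative $1+r-\theta_i$, which is nonnegative because $\theta_i\le\lambda_p+r\le1+r$. Association and (12) give (11).

*Proof of (11) in case (ii).* Put $\bar F(y)=P(W\succeq y)$. This function is invariant, so

$$\tilde g(z)=\bar F\big(x_0^{1/2}(\Lambda+zz^T)x_0^{1/2}\big).$$

Since $\alpha\ge p/2$, the density of $W$ is log-concave. By Prékopa's theorem, so is $\bar F$. Moreover, $\bar F$ is decreasing and $z\mapsto zz^T$ is convex in the Loewner order. Hence $\tilde g$ is even and log-concave.

Let $\gamma(M)$ be the mean of $\tilde g$ under the Gaussian density proportional to $e^{-z^TMz}$. By Anderson's theorem, $\gamma$ is increasing in $M$. Now

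$$|\Theta|^{-\nu}\propto(1+z^T\Lambda^{-1}z)^{-\nu}\propto\int_0^\infty\tau^{\nu-1}e^{-\tau(1+z^T\Lambda^{-1}z)}\,d\tau .$$

The law of $z$ is therefore a mixture of these Gaussians, with $M_\tau=sI+\tau\Lambda^{-1}$. For any $A\succeq0$,

$$\operatorname{Cov}(\tilde g,z^TAz\mid\tau)=-\frac d{d\varepsilon}\gamma(M_\tau+\varepsilon A)\Big|_{\varepsilon=0}\le0 .$$

The two conditional means are $\gamma(M_\tau)$, which increases in $\tau$, and $\frac12\operatorname{tr}AM_\tau^{-1}$, which decreases in $\tau$. Their covariance is also nonpositive. This proves (11).

*Conclusion.* Taking $A=I$ in (11) gives

$$\frac d{ds}E_sg=-\tfrac12\operatorname{Cov}_s(g,\operatorname{tr}R_s)\ge0 .$$

Since $f_t\,h_s/h_t=f_s\,Z(s)/Z(t)$, definition (8) gives

$$\operatorname{Cov}_t(g,\operatorname{tr}HV_t)=\int_t^\infty\frac{\omega(s)Z(s)}{2t\omega(t)Z(t)}\Big\{-s\operatorname{Cov}_s(g,\operatorname{tr}HR_s)+(E_sg-E_tg)\,E_s\operatorname{tr}HB_s\Big\}ds .$$

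Both terms in braces are nonnegative.

In case (ii), $\tilde g(z)<\tilde g(0)$ for $z\ne0$, so $E_tg<\tilde g(0)$. By (7), $E_sg\to\tilde g(0)$ as $s\to\infty$. If $H\ne0$, the second term is therefore positive for large $s$. □

### 3.3 The main result

**Theorem 3.1.** *In model (1), let $p\ge2$, $k\ge1$ and $\Sigma_0\in\mathcal P$. Assume that either*

**(i)** *$C=\{\Sigma\succeq\Sigma_0\}$ and $\alpha>(p-1)/2$, or*

**(ii)** *$C=\{\Sigma\preceq\Sigma_0\}$ and $\alpha\ge p/2$.*

*Then the following hold for every $\Sigma\in C$.*

**(a)** *The posterior probability $u_{\alpha+k/2}(X^+)$ is stochastically larger than $u_\alpha(X)$, and has a strictly larger mean.*

**(b)** *$R_{KL}(\Sigma,\hat q_C)<R_{KL}(\Sigma,\hat q_0)$.*

**Proof.** Part (b) follows from (a), (5) and (6). By iteration, it suffices to prove (a) for $k=1$.

In each case we construct random variables $U_t\in[0,1]$ that increase stochastically in $t$ and have strictly increasing means. They will converge in law to $u_\alpha(X)$ as $t\to0$, and to $u_\nu(X^+)$ as $t\to\infty$. This proves (a).

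**(i)** Here $\Lambda\preceq I$. Let $F_t(x)=P_t^I(\{x':x'\preceq x\})$, and let $U_t$ have the law of $F_t(X)$ under $P_t^\Lambda$. By (7), $F_t$ converges uniformly at both ends. By (4) and (7), the limits of $U_t$ are the required ones.

Fix $t<t'$ and a bounded increasing function $\chi$ on $[0,1]$, and put $g=\chi\circ F_{t'}$. For $\tau\le t'$, the function $g\circ T_{\tau,t'}$ is invariant and increasing, by Lemma 3.1. By (9) and Lemma 3.2(i), the map $\tau\mapsto E_\tau^\Lambda g(T_{\tau,t'}X)$ is nondecreasing on $(0,t']$. Hence

$$E\chi(U_{t'})\ \ge\ E_t^\Lambda\,\chi\big(F_{t'}(T_{t,t'}X)\big)\ \ge\ E\chi(U_t).$$

The last step uses Lemma 3.1(c), and it is strict for $\chi(u)=u$.

**(ii)** Here $\Sigma\preceq I$. Apply the congruence by $\Sigma^{-1/2}$ to both matrices in the event $\{W\succeq X\}$ of (4). The observed matrix then has scale $I$, while the auxiliary matrix has inverse scale $\Sigma\preceq I$.

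Accordingly, let $G_t(x)=P_t^\Sigma(\{x':x'\succeq x\})$, and let $U_t$ have the law of $G_t(X)$ under $P_t^I$. Again (4) and (7) give the required limits.

Fix a trajectory $x_t=T_{1,t}x$. For $t'>t$, Lemma 3.1(a) gives

$$G_{t'}(x_{t'})\ge P_{t'}^\Sigma(T_{t',t}X\succeq x_t).$$

At $t'=t$, the right side equals $G_t(x_t)$. By (9), its derivative there is

$$\operatorname{Cov}_t^\Sigma\big(\mathbb I\{X\succeq x_t\},\operatorname{tr}(I-\Sigma)V_t(X)\big).$$

If $\Sigma\ne I$, this is positive by Lemma 3.2(ii). The continuous function $t\mapsto G_t(x_t)$ then has a positive lower right Dini derivative everywhere, so it is strictly increasing. If $\Sigma=I$, it is strictly increasing by Lemma 3.1(c).

Finally, draw the starting point $x$ from $P_1^I$. By Lemma 3.1(b), $x_t\sim P_t^I$. Thus $G_t(x_t)$ is a strictly increasing coupling of the variables $U_t$. □

**Remark 3.1.** The theorem also applies to samples from $N_p(\theta,\Sigma)$ with $\theta$ unknown and at least $p+1$ observations. Give $\theta$ a flat prior. The ratio $\hat q_C/\hat q_0$ is still the ratio of the posterior probabilities of $C$ after and before seeing $Y$. So (6) holds with centred sums of squares, and with $2\alpha$ equal to the residual degrees of freedom. In the same way, the theorem covers prediction of a future Wishart matrix with $k\ge p$ degrees of freedom.

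## 4 Point estimation and plug-in predictive densities

We return to the general constraint (2), and consider the two losses

$$L_S(\Sigma,\hat\Sigma)=\operatorname{tr}\hat\Sigma\Lambda-\log|\hat\Sigma\Lambda|-p,\qquad L_0(\Sigma,\hat\Sigma)=L_S(\hat\Sigma,\Sigma).$$

The first is Stein's loss. The second is the entropy loss: the plug-in density $q(\cdot\mid\hat\Sigma)$ has Kullback–Leibler loss $\frac k2L_0$.

Let $\Omega$ denote a draw of $\Sigma^{-1}$ from the posterior under $\pi_C$. It lies between $\lambda_-I$ and $\lambda_+I$, where $\lambda_-=1/b$ and $\lambda_+=1/a$. Put

$$\hat\Lambda=E[\Omega\mid x]=-\nabla\log\mathcal M(x),\qquad \eta=x\hat\Lambda .$$

Under $L_S$, the Bayes estimator for $\pi_C$ is $\hat\Sigma_C=\hat\Lambda^{-1}=x\eta^{-1}$. The one for $\pi_0$ is $x/\alpha$.

We use the calculus of Stein (1986) and Haff (1979). For a symmetric matrix function $G$, let

$$(\partial G)_{il}=\sum_j\tfrac12(1+\delta_{ij})\frac{\partial G_{jl}}{\partial x_{ij}},$$

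so that $\operatorname{div}G=\operatorname{tr}\partial G$. An equivariant $G$ is diagonal in an eigenbasis of $x$. If its eigenvalues are $g_i$, and the eigenvalues $x_i$ of $x$ are distinct, then $\partial G$ has eigenvalues

$$(\partial G)_i=\frac{\partial g_i}{\partial x_i}+\frac12\sum_{j\ne i}\frac{g_i-g_j}{x_i-x_j}. \tag{13}$$

In particular, $\partial(xG)=x\,\partial G+\frac12G+\frac12(\operatorname{tr}G)I$.

**Lemma 4.1.** *There are equivariant matrices $K_\pm(x)\succeq0$ such that*

$$\alpha I-\eta=K_+-K_-,\qquad \partial\eta=\lambda_+K_+-\lambda_-K_--(\alpha I-\eta)\hat\Lambda . \tag{14}$$

*Terms containing $K_+$ are omitted if $a=0$, and terms containing $K_-$ are omitted if $b=\infty$. Moreover, the eigenvalues of $\eta$ satisfy*

$$\frac{x_i}{c(1+x_i)}\le\eta_i\le c\,\ell(x). \tag{15}$$

**Proof.** At almost every point of the boundary face where $\Omega$ has the eigenvalue $\lambda_\pm$, this eigenvalue is simple. If $v$ is its unit eigenvector, the outward normal is $\pm vv^T$. Let $K_\pm$ be the surface integral of $\lambda_\pm vv^T$ over this face, weighted by the posterior density.

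For $j=1,2$, the divergence theorem gives

$$E[\partial\Omega^j+(\mu\Omega^{-1}-x)\Omega^j\mid x]=\lambda_+^{j-1}K_+-\lambda_-^{j-1}K_- . \tag{16}$$

If $\lambda_-=0$, the singular boundary contributes nothing. Indeed, the flux through the surface where the smallest eigenvalue equals $\varepsilon$ is $O(\varepsilon^{\mu+j})$, and $\mu>-1$.

The case $j=1$ is the first identity in (14). The case $j=2$ reads

$$(\alpha+\tfrac12)\hat\Lambda+\tfrac12(\operatorname{tr}\hat\Lambda)I-xE[\Omega^2\mid x]=\lambda_+K_+-\lambda_-K_- . \tag{17}$$

Differentiating the posterior mean gives $\partial\hat\Lambda=\hat\Lambda^2-E[\Omega^2\mid x]$. Substitute this and (17) into the formula for $\partial(x\hat\Lambda)$ to obtain the second identity.

For the upper bound in (15), convexity of $\log\mathcal M$ and (3) give

$$\tfrac12\operatorname{tr}\eta\le\log\frac{\mathcal M(x/2)}{\mathcal M(x)}\le p\alpha\log2-\log u_\alpha(x),$$

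and (5) applies. The lower bound is immediate if $\lambda_->0$. If $\lambda_-=0$, then (14) and (17) show that the eigenvalues of $\hat\Lambda$ satisfy

$$\lambda_+(\alpha-x_i\hat\lambda_i)\le(\alpha+1)\hat\lambda_i+\tfrac{p-1}2\lambda_+ .$$

Since $\alpha>(p-1)/2$, this gives the lower bound. □

**Lemma 4.2.** *Let $f$ be the density of $X$, and let $J$ be a smooth symmetric matrix function. Suppose that*

$$D=\operatorname{div}(fJ)/f+S\quad\text{almost everywhere},$$

*where $S$ has constant sign. If $D(X)$ and $\operatorname{tr}\{J(X)(I-X^{-1})\}$ are integrable, then $ED=ES$.*

**Proof.** Take a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Multiply the identity by $\chi(\varepsilon\ell)f$ and integrate. The divergence term becomes

$$-\varepsilon E\big[\chi'(\varepsilon\ell)\operatorname{tr}\{J(I-X^{-1})\}\big],$$

which tends to zero with $\varepsilon$. Use dominated convergence for $D$ and monotone convergence for $S$. □

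**Theorem 4.1.** *Let $p\ge2$ and $\alpha>(p-1)/2$, and let $C$ be any constraint of the form (2). Under Stein's loss, $\hat\Sigma_C$ has strictly smaller risk than $X/\alpha$ at every $\Sigma\in C$.*

**Proof.** For $e>0$, define the decreasing function

$$\psi(e)=\int_0^\infty\frac{dt}{(e+t)(\alpha+t)}-\frac1\alpha .$$

It satisfies

$$(\alpha-e)\psi=\log\frac\alpha e-1+\frac e\alpha,\qquad (\alpha-e)\psi'-\psi=\frac1\alpha-\frac1e . \tag{18}$$

The difference of the losses is

$$D=L_S(\Sigma,x/\alpha)-L_S(\Sigma,\hat\Sigma_C)=\operatorname{tr}\Lambda x(\alpha^{-1}I-\eta^{-1})+\sum_i\log(\alpha/\eta_i).$$

Take $J=x\,\psi(\eta)$. Then

$$\operatorname{div}(fJ)/f=\alpha\operatorname{tr}\psi(\eta)+\operatorname{tr}\{x\,\partial(\psi(\eta))\}-\operatorname{tr}\Lambda x\psi(\eta).$$

By (13), $\operatorname{tr}\{x\,\partial(\psi(\eta))\}=\operatorname{tr}\{x\psi'(\eta)\,\partial\eta\}-Q$, where

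$$\begin{aligned}Q&=\frac12\sum_{i\ne j}\frac{x_i\{\psi(\eta_j)-\psi(\eta_i)-\psi'(\eta_i)(\eta_j-\eta_i)\}}{x_i-x_j}\\&=\frac12\sum_{i<j}\int_0^\infty\frac{(\eta_i-\eta_j)^2}{(\eta_i+t)(\eta_j+t)}\;\frac{\dfrac{x_i}{\eta_i+t}-\dfrac{x_j}{\eta_j+t}}{x_i-x_j}\;\frac{dt}{\alpha+t}.\end{aligned}$$

Now substitute (14) and the second identity in (18). We obtain

$$D-\frac{\operatorname{div}(fJ)}f=M+Q+\sum_i\Big\{\eta_i(\alpha-\eta_i)\psi'(\eta_i)-\alpha\psi(\eta_i)+\log\frac\alpha{\eta_i}\Big\},$$

where

$$M=\operatorname{tr}\{x|\psi'|(\eta)K_+(\lambda_+I-\Lambda)\}+\operatorname{tr}\{x|\psi'|(\eta)K_-(\Lambda-\lambda_-I)\}.$$

Each summand in the sum over $i$ vanishes, by (18). Also $M\ge0$ for $\Sigma\in C$, because $x$, $|\psi'|(\eta)$ and $K_\pm$ commute and are positive semidefinite.

The function $\log\mathcal M$ is convex and invariant. Hence $(\hat\lambda_i-\hat\lambda_j)(x_i-x_j)\le0$. For $t>0$, the numbers

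$$\frac{x_i}{\eta_i+t}=\frac1{\hat\lambda_i+t/x_i}$$

are therefore strictly ordered in the same way as the $x_i$. So $Q\ge0$, with equality only where $\eta$ is a multiple of $I$.

By (15), both $|D|$ and the norm of $\psi(\eta)$ are at most $c\,\ell(x)$. Lemma 4.2 gives the exact risk difference

$$ED=EM+EQ .$$

Suppose that $EQ=0$. Then $\nabla\log\mathcal M(x)$ is everywhere a multiple of $x^{-1}$, so $\mathcal M$ depends only on $|x|$. By uniqueness of Laplace transforms, $C$ is then invariant, up to null sets, under all congruences of determinant one. This is false for $p\ge2$. □

When $0<a<b<\infty$, the prior $\pi_C$ is proper. The dominating estimator is then a unique Bayes rule, and hence admissible on $C$.

For $p=1$, truncation also improves the Bayes estimator under $L_0$, and hence the corresponding plug-in density (Marchand and Strawderman, 2005; L'Moudden et al., 2017, Remark 4.1). This does not extend to matrices.

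**Theorem 4.2.** *Let $p\ge2$, $\alpha>(p+1)/2$ and $C=\{\Sigma\succeq\Sigma_0\}$. Under $L_0$, the Bayes estimator for $\pi_C$ has strictly larger risk at $\Sigma=\Sigma_0$ than the Bayes estimator $X/\mu$ for $\pi_0$.*

**Proof.** Put $N=\nabla\log u_\alpha=x^{-1}K_+$, with eigenvalues $n_i$. Then $0\preceq N\preceq\alpha x^{-1}$.

Since $\mu>0$, formula (16) also holds for $j=0$. It shows that the Bayes estimator for $\pi_C$ is $E[\Omega^{-1}\mid x]=x(I+N)/\mu$. At $\Sigma=I$, the loss of $x/\mu$ minus the loss of this estimator is

$$D=\sum_i\Big\{\frac{\mu n_i}{x_i(1+n_i)}-\log(1+n_i)\Big\}.$$

Write $n_{ij}=(n_i-n_j)/(x_i-x_j)$. By (13) and (14),

$$\frac{\partial n_i}{\partial x_i}=-n_i\Big(1+n_i-\frac\mu{x_i}\Big)-\frac1{2x_i}\sum_{j\ne i}x_jn_{ij}.$$

Let $\gamma(n)=\int_0^1(1+tn)^{-1}dt$, so that $n\gamma=\log(1+n)$ and $n\gamma'=(1+n)^{-1}-\gamma$. Substitution gives

$$\begin{aligned}\frac{\operatorname{div}(f\gamma(N))}f&=\sum_i\Big\{\Big(\frac\mu{x_i}-1\Big)\gamma(n_i)+\gamma'(n_i)\frac{\partial n_i}{\partial x_i}\Big\}+\sum_{i<j}\frac{\gamma(n_i)-\gamma(n_j)}{x_i-x_j}\\&=-D+\operatorname{tr}(\mu x^{-1}-I)+S,\end{aligned}$$

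where

$$S=\frac12\sum_{i<j}\frac{n_{ij}}{x_ix_j}\int_0^1t\Big(\frac{x_j}{1+tn_i}-\frac{x_i}{1+tn_j}\Big)^2dt .$$

By (4) and Prékopa's theorem, the invariant function $u_\alpha$ is log-concave. Thus $n_{ij}\le0$ and $S\le0$. Since $EX^{-1}=I/\mu$ and $0<\gamma\le1$, Lemma 4.2 gives $ED=ES$.

If $S=0$ almost everywhere, then $N$ is a multiple of $I$, so $u_\alpha$ depends only on $\operatorname{tr}x$. But $0<u_\alpha(x)\le c|x|^\alpha$ by (3), and for $p\ge2$ the determinant can tend to zero at fixed trace. Hence $ED<0$. □

## 5 Illustration and final comments

Take $p=2$, three past observations, two future observations, and $C=\{\Sigma\preceq I\}$. From (4),

$$u_{3/2}(x)=e^{-\operatorname{tr}x},\qquad u_{5/2}(x)=e^{-\operatorname{tr}x}\big(1+\operatorname{tr}x+\tfrac23|x|\big).$$

The reduction in risk (6) is therefore

$$E\log\big(1+\operatorname{tr}X^++\tfrac23|X^+|\big)-2\operatorname{tr}\Sigma .$$

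At $\Sigma=I$, quadrature gives about $0.09$, while the constant risk of $\hat q_0$ is about $1.22$. In dimension one, the reduction at the bound is zero.

Three limits of the results should be stated.

- The predictive theorem is proved for one-sided constraints only. For two-sided constraints, we have proved dominance only in point estimation, and only for proportional endpoints.
- The flow raises the shape by $\frac12$. It covers every future Gaussian sample, but not future Wishart matrices with non-integer degrees of freedom.
- We make no minimaxity claim. The benchmarks are the best $GL(p)$-equivariant procedures. For $p\ge2$ these can be improved by other means, even without constraints (James and Stein, 1961; Komaki, 2009).

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika*, **62**, 547–554.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**, 170–176.

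Forrester, P.J. and Rains, E.M. (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. *Probability Theory and Related Fields*, **131**, 1–61.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. *Electronic Journal of Statistics*, **5**, 172–191.

Haff, L.R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, **9**, 531–544.

Hartigan, J. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters*, **67**, 285–288.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, **1**, 361–379.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, **10**, 467–498.

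Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Annals of Mathematical Statistics*, **32**, 136–142.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, **354**, 827–862.

Komaki, F. (2009). Bayesian predictive densities based on superharmonic priors for the 2-dimensional Wishart model. *Journal of Multivariate Analysis*, **100**, 2137–2154.

Kubokawa, T., Marchand, É., Strawderman, W.E. and Turcotte, J.-P. (2013). Minimaxity in predictive density estimation with parametric constraints. *Journal of Multivariate Analysis*, **116**, 382–397.

L'Moudden, A., Marchand, É., Kortbi, O. and Strawderman, W.E. (2017). On predictive density estimation for Gamma models with parametric constraints. *Journal of Statistical Planning and Inference*, **185**, 56–68.

Marchand, É. and Strawderman, W.E. (2005). On improving on the minimum risk equivariant estimator of a scale parameter under a lower bound constraint. *Journal of Statistical Planning and Inference*, **134**, 90–101.

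Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli*, **18**, 635–643.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343.

Rider, B. and Valkó, B. (2016). Matrix Dufresne identities. *International Mathematics Research Notices*, **2016**, 174–218.

Srivastava, M.S. and Kubokawa, T. (1999). Improved nonnegative estimation of multivariate components of variance. *Annals of Statistics*, **27**, 2008–2032.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *Journal of Soviet Mathematics*, **34**, 1373–1403.

Tsukuma, H. and Kubokawa, T. (2015). Minimaxity in estimation of restricted and non-restricted scale parameter matrices. *Annals of the Institute of Statistical Mathematics*, **67**, 261–285.

van Zwet, W.R. (1964). *Convex Transformations of Random Variables*. Mathematical Centre Tracts 7, Mathematisch Centrum, Amsterdam.
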